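\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ev}{\mathbf e}
\newcommand{\Rz}{\mathcal R_0}

\title{How Much Can Filling the Box Enlarge an Epidemic?\\
Sharp Bounds for Behavioral-Feedback SIR Models\\ with Heterogeneous Susceptibles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alutto, Cianfanelli, Como, Fagnani and Parise proved that, in an SIR model with monotone behavioral feedback, \emph{filling the box} is the cheapest way to keep prevalence below a threshold. We ask whether this policy can increase the total number of infections. In their homogeneous model it cannot. We then divide the susceptible agents into groups with different responses, keeping a single infected compartment and a single uniform control. Under monotonicity conditions that reduce to theirs for one group, filling the box remains the unique optimal control, but it can now enlarge the epidemic. We determine by how much. No control more than doubles the final size. If the infection rates are non-increasing functions of prevalence alone and the basic reproduction number is $\Rz>1$, the worst ratio of controlled to uncontrolled final size, for a vanishing initial seed, is exactly
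$$K(\Rz)=2-\frac{\Rz-1}{e^{\Rz-1}-1}.$$
This ratio is approached by two-group models in which every finite-cost control that respects the threshold causes the increase. The factor two fails if the groups also differ in infectivity.
\end{abstract}

\noindent\textbf{Key words.} Epidemic models, behavioral feedback, optimal control, final size, cooperative systems.

\smallskip
\noindent\textbf{MSC codes.} 92D30, 49N90, 34C12.

\section{Introduction}\label{sec:intro}
Restrictions on contacts are often imposed to keep an epidemic within the capacity of hospitals. They are also expected to reduce the number of people who are eventually infected. Restrictions, however, interact with voluntary caution. By keeping prevalence low, they remove the signal that would have led some people to protect themselves.

Behavioral-feedback SIR models describe this interaction by letting the infection rate depend on the epidemic state, an idea that goes back to \cite{capasso}. For a constant infection rate, Miclo, Spiro and Weibull \cite{miclo} found the cheapest control that keeps prevalence below a threshold when the cost is linear. It does nothing until the threshold is reached, holds prevalence there, and stops when the reproduction number falls to one. This is called \emph{filling the box}. Related problems are solved in \cite{avram,molina}, and \cite{leskela} minimizes the final size under a budget. Alutto, Cianfanelli, Como, Fagnani and Parise \cite{source}, building on \cite{cdc}, showed that filling the box is still optimal if the reproduction number increases with the susceptible fraction and does not increase with prevalence. Their proof uses the geometry of planar orbits. They leave structured populations for future work, and the final size does not enter their problem.

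In this paper we ask whether the optimal policy of \cite{source} can cause more infections than no policy at all and, if so, how many more. The answer depends on whether all agents share the same feedback. If they do, no control increases the final size. If they do not, prevalence determines \emph{who} is infected, so that even a uniform control changes the composition of the population that remains susceptible.

That composition matters is well known. An epidemic reaches herd immunity sooner when it infects the most exposed agents first \cite{bbt}, and an intervention targeted at one kind of contact can weaken this effect \cite{tavori}. Kremer \cite{kremer} found perverse effects of heterogeneous behavior in a model of HIV. Dasaratha \cite{dasaratha} exhibits two-type dynamics in which high-risk agents withdraw when prevalence is high. Protective measures are also known to enlarge some epidemics through rewiring of contacts \cite{leung}, distancing fatigue \cite{fatigue}, or the dynamics of a confined compartment \cite{maresca}. In contrast, in the homogeneous static-feedback model of Carnehl, Fukuda and Kos \cite{cfk}, a lower transmission rate may raise the peak but reduces the final size. We know of no earlier sharp bound on the increase in final size that a control can cause in a behavioral model.

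We consider $n$ susceptible groups, each with its own static feedback, and one infected compartment. Our monotonicity assumption is that of \cite{source} when $n=1$. It holds for every $n$ if each infection rate is a non-increasing function of prevalence alone. Under this assumption we prove three results.
\begin{enumerate}
\item Filling the box is the unique optimal control for every $n$.
\item No control multiplies the final size by more than $2$. For rates depending only on prevalence, the factor is at most $K(\Rz)$, up to an additive term equal to the initial seed. For instance, $K(2)\approx1.42$ and $K(3)\approx1.69$.
\item Both constants are sharp, already for two groups and for the optimal control. Moreover, for $n\ge2$ nonempty groups with any sizes and baseline rates giving $\Rz>1$, some responses and some threshold make the optimal control increase the final size.
\end{enumerate}

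The proofs measure time by cumulative infection pressure, as in Sellke's construction \cite{sellke}. The key observation is that, in this clock, the assumption of \cite{source} makes the epidemic a cooperative system. Cooperative systems that conserve mass are non-expansive in $\ell^1$. This classical principle \cite{crandall}, also used for flow networks \cite{como}, takes the place of planar geometry.

Section~\ref{sec:model} gives the model and the theorems, and Section~\ref{sec:dynamics} develops the comparison tools. Optimality is proved in Section~\ref{sec:opt} and the results on the final size in Section~\ref{sec:size}. Section~\ref{sec:counter} shows that two of the hypotheses cannot be dropped, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Inequalities between vectors are entrywise, and $x\wedge\xi$ is the entrywise minimum. We write $|x|=\sum_ix_i$ for $x$ in $\R^n_+$, and $[s]_+=\max\{s,0\}$. A dot denotes a time derivative. If $\phi$ is absolutely continuous, then so is $[\phi]_+$, whose derivative is almost everywhere $\dot\phi$ on $\{\phi>0\}$ and $0$ elsewhere.

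\section{Controlled SIR Model with Heterogeneous Feedback}\label{sec:model}
\subsection{Model Definition}
Let $x_i$ be the fraction of the population that is susceptible and belongs to group $i$, for $i=1,\dots,n$, and let $y$ be the infected fraction. The state space is the convex set
$$\mc S=\{(x,y)\in\R_+^n\times\R_+:\ |x|+y\le1\}.$$
Group $i$ has an infection rate $\beta_i:\mc S\to(0,+\infty)$ of class $\mc C^1$. All infected agents are equally infectious and recover at rate $\gamma>0$. The reproduction number is
$$R(x,y)=\sum_{i=1}^nR_i(x,y),\qquad R_i(x,y)=\frac1\gamma\beta_i(x,y)x_i .$$
Let $\mc U$ be the set of Borel functions $u:\R_+\to[0,1]$. For a control $u$ in $\mc U$, the dynamics are
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x_i=-(1-u)\gamma R_i(x,y)\,y,& i=1,\dots,n,\\
\dot y=\gamma\big((1-u)R(x,y)-1\big)y .
\end{cases}
\end{equation}
The initial state $(x_0,y_0)$ lies in $\mc S$ and always has $y_0>0$. The basic reproduction number is $\Rz=R(x_0,0)$.

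\begin{proposition}\label{prop:wp}
For every $u$ in $\mc U$, system \eqref{eq:sys} has a unique Lipschitz solution $(x,y):\R_+\to\mc S$ starting at $(x_0,y_0)$. Each $x_i$ is non-increasing, $y$ is positive, and the solution converges to a point $(x_\infty^u,0)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app}.\end{proof}

\begin{assumption}\label{ass}
Everywhere on $\mc S$,
\begin{align}
\partial R/\partial x_j&>0\quad\text{for all }j,\label{A1}\\
\partial\beta_i/\partial y&\le0\quad\text{for all }i,\label{A2}\\
\partial\beta_i/\partial x_j&\le0\quad\text{for all }i\ne j.\label{A3}
\end{align}
\end{assumption}

For $n=1$, condition \eqref{A3} is void, and we recover the model and the assumption of \cite{source}.

\begin{example}
Assumption~\ref{ass} holds if $\beta_i=\beta_i(x_i,y)$ and each group separately satisfies the assumption of \cite{source}. In particular, it holds if every $\beta_i$ is a non-increasing function of $y$ alone. We call such rates \emph{prevalence-driven}, and we call $\beta_i(0)$ the \emph{baseline rate} of group $i$. An instance is $\beta_i(y)=\beta_i(0)/(1+\alpha_iy)$ with arbitrary $\alpha_i\ge0$.
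\end{example}

\subsection{Problem Statement}
Given a threshold $\bar y$ in $[y_0,1]$, a control is \emph{feasible} if $y(t)\le\bar y$ for all $t\ge0$. As in \cite{miclo,source}, the planner solves
\begin{equation}\label{eq:problem}
\text{minimize}\quad J(u)=\int_0^{+\infty}u(t)\de t\quad\text{over feasible }u\in\mc U.
\end{equation}
The \emph{final size} under $u$, including the initial seed, is
\begin{equation}\label{eq:Z}
Z(u)=y_0+|x_0|-|x_\infty^u|=\gamma\int_0^{+\infty}y(t)\de t .
\end{equation}
We want to compare $Z(u)$ with the uncontrolled final size $Z(0)$, especially when $u$ solves \eqref{eq:problem}.

\subsection{Main results}
We first identify the optimal control.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{ass}, problem \eqref{eq:problem} has a solution $u^*$, unique up to null sets. It has finite cost and is generated by the filling-the-box feedback
\begin{equation}\label{eq:mu}
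\mu(x,y)=\begin{cases}1-1/R(x,\bar y)&\text{if }y=\bar y\text{ and }R(x,\bar y)>1,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

For $n=1$, rates of class $\mc C^2$ and piecewise-continuous controls, this is the main theorem of \cite{source}. The next result applies to all controls, feasible or not. Put
\begin{equation}\label{eq:K}
B(s)=\frac{s}{e^s-1}\quad(s>0),\qquad B(0)=1,\qquad K(\Rz)=2-B(\Rz-1).
\end{equation}
The function $K$ increases from $1$ to $2$ as $\Rz$ goes from $1$ to $+\infty$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, the following hold for every $u$ in $\mc U$.
\begin{enumerate}
\item[(i)] If $n=1$, then $Z(u)\le Z(0)$.
\item[(ii)] If $n=2$, the rates are prevalence-driven, and $\beta_1/\beta_2$ is non-increasing and at least $1$, then $Z(u)\le Z(0)$.
\item[(iii)] For every $n$, $Z(u)\le2Z(0)$.
\item[(iv)] For every $n$, if the rates are prevalence-driven and $\Rz>1$, then
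$$Z(u)\le K(\Rz)\,Z(0)+y_0 .$$
\end{enumerate}
\end{theorem}

The last result shows that the constants in (iii) and (iv) are the best possible. It also shows that, in a growing epidemic with several groups, sizes and baseline rates alone never rule out an increase.

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Rz>1$ and $\varepsilon>0$. There are two prevalence-driven rates, a threshold, and an initial state with $R(x_0,0)=\Rz$ and $y_0\le\varepsilon Z(0)$, such that
$$Z(u)\ge\big(K(\Rz)-\varepsilon\big)Z(0)$$
for every feasible control of finite cost, and in particular for $u^*$.
\item[(ii)] Let $n\ge2$. Fix an initial state with positive entries and positive baseline rates such that $\Rz>1$. There are prevalence-driven rates with these baselines and a threshold $\bar y>y_0$ for which $Z(u^*)>Z(0)$.
\end{enumerate}
\end{theorem}

The mechanism is the following. Suppose that a highly exposed group ignores prevalence, while a less exposed group protects itself once prevalence exceeds $\bar y$. Without control, a tall wave immunizes the first group while the second is protected. Under a feasible control the second group never protects itself, and it is infected throughout the long phase in which immunity accumulates. The opposite pattern, in which the more exposed of two groups is also the more responsive, is harmless by Theorem~\ref{th:upper}(ii).

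The models that approach $K(\Rz)$ have a very small exposed group, a small threshold and a steep response. The effect remains large when the exposed group is of ordinary size.

\begin{example}\label{ex:num}
Let $\Rz=3$. Let one fifth of the population contribute $2.32$ to $\Rz$ and ignore prevalence. Let the rest contribute $0.68$ and protect itself almost completely above $2\bar y$, but not at all below $\bar y$. In the limit $y_0=\bar y\to0$ of Lemma~\ref{lem:two}, about $17.3\%$ of the population is infected without control. More than $26\%$ is infected under every feasible control of finite cost.
\end{example}

\section{Dynamics in the exposure clock}\label{sec:dynamics}
Assumption~\ref{ass} is in force in Sections~\ref{sec:dynamics}--\ref{sec:size}.

\subsection{Unimodality and the final state}
The following facts are proved for $n=1$ in \cite[Sections 3.1 and 4.2]{source}, and the arguments carry over.

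\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] If $R\le1$ at some time along an uncontrolled solution, then $R<1$ and $\dot y<0$ at all later times.
\item[(ii)] If $J(u)<+\infty$, then $R(x_\infty^u,0)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) When $R=1$ we have $\dot y=0$, so $\dot R=-\gamma y\sum_jR_j\,\partial R/\partial x_j<0$ by \eqref{A1}. Hence $R$ leaves the value $1$ downwards and cannot return to it from below.

(ii) Otherwise $R\ge1$ for large $t$, and then $\dot y/y\ge-\gamma u$. Since $u$ is integrable, $y$ stays away from zero, contrary to Proposition~\ref{prop:wp}.
\end{proof}

\subsection{A cooperative structure}
Define the \emph{exposure} $\theta(t)$, its limit, and the exposure removed by the control:
$$\theta(t)=\gamma\int_0^t(1-u)y\de s,\qquad\Theta(u)=\lim_{t\to+\infty}\theta(t),\qquad C(u)=\gamma\int_0^{+\infty}uy\de s .$$
Put $M=|x_0|+y_0$. Summing the equations in \eqref{eq:sys} gives
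\begin{equation}\label{eq:balance}
|x(t)|+y(t)+\theta(t)+\gamma\int_0^tuy\de s=M,\qquad Z(u)=\Theta(u)+C(u).
\end{equation}
In particular, $Z(0)=\Theta(0)$. With $w=(x,y)$, $G=(-R_1,\dots,-R_n,R)$ and $\ev=(0,\dots,0,1)$, the system reads
\begin{equation}\label{eq:w}
\dot w=\dot\theta\,\big(G(w)-\ev\big)-\gamma uy\,\ev .
\end{equation}
The entries of $G$ sum to zero, and Assumption~\ref{ass} gives $\partial G_k/\partial w_l\ge0$ for $k\ne l$. Thus, when time is measured by $\theta$, the system is cooperative and the control only removes mass from the last compartment. We use this through the standard inequality behind $\ell^1$ non-expansiveness.

\begin{lemma}\label{lem:kato}
Let $w,v\in\mc S$ and $P=\{k:w_k>v_k\}$. Then $\sum_{k\in P}\big(G_k(w)-G_k(v)\big)\le0$.
\end{lemma}
\begin{proof}
Consider the function $\sum_{k\in P}G_k=-\sum_{k\notin P}G_k$. By its first expression it is non-decreasing in the coordinates outside $P$. By the second it is non-increasing in the coordinates in $P$. It is therefore non-increasing along the segment from $v$ to $w$.
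\end{proof}

\subsection{Comparison of trajectories}
Let $\hat u$ be a control with $\sup\hat u<1$. Its exposure is strictly increasing, so its solution can be written as a function $\hat w(\theta)=(\hat x(\theta),\hat y(\theta))$ of the exposure. By \eqref{eq:w},
\begin{equation}\label{eq:clock}
\hat w(\theta)=(x_0,y_0)+\int_0^\theta\Big(G(\hat w(s))-\big(1+c(s)\big)\ev\Big)\de s,\qquad 0\le\theta\le\Theta(\hat u),
\end{equation}
where $c(s)$ is the value of $\hat u/(1-\hat u)$ when the exposure is $s$. The last point of this curve is $(x_\infty^{\hat u},0)$. For $\hat u=0$ we have $\hat w'=G(\hat w)-\ev$, and $Z(0)$ is the first zero of $\hat y$.

\begin{proposition}\label{prop:comp}
Let $\hat u$ be as above, and let $u\in\mc U$ have solution $w=(x,y)$ and exposure $\theta(t)$, from the same initial state. Suppose that $c(s)=0$ whenever $\hat y(s)<\sup_ty(t)$. Then
$$\Theta(u)\le\Theta(\hat u),\qquad w(t)\le\hat w(\theta(t))\quad\text{for all }t\ge0 .$$
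In particular, $\Theta(u)\le Z(0)$ for every $u$ in $\mc U$.
\end{proposition}
\begin{proof}
As long as $\theta(t)<\Theta(\hat u)$, put $v(t)=\hat w(\theta(t))$. By \eqref{eq:w} and a change of variables in \eqref{eq:clock},
$$\dot w-\dot v=\dot\theta\,\big(G(w)-G(v)\big)+\big(\dot\theta\,c(\theta)-\gamma uy\big)\ev$$
almost everywhere. Let $D=\sum_k[w_k-v_k]_+$ and $P(t)=\{k:w_k(t)>v_k(t)\}$. Then $\dot D$ is the sum of the entries of $\dot w-\dot v$ with index in $P(t)$. The first term contributes at most zero by Lemma~\ref{lem:kato}. The second contributes only if $\hat y(\theta(t))<y(t)$. In that case $c(\theta(t))=0$, and the contribution is $-\gamma uy\le0$. Since $D(0)=0$, we get $D\equiv0$, that is, $w\le v$.

If $\theta(t)$ reached $\Theta(\hat u)$ at a finite time, continuity would give $y(t)\le\hat y(\Theta(\hat u))=0$, which is impossible. This proves the first two claims. The last one is the case $\hat u=0$.
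\end{proof}

The second tool bounds how far the susceptible groups can fall below given levels.

\begin{lemma}\label{lem:floor}
Consider a solution of \eqref{eq:sys} under any control, and let $0\le\xi\le x(t_0)$. Then
$$|\xi|-|x(t)|\le R(\xi,0)\,\big(\theta(t)-\theta(t_0)\big)\qquad\text{for all }t\ge t_0 .$$
\end{lemma}
\begin{proof}
Let $E=\sum_i[\xi_i-x_i]_+$, so that $E(t_0)=0$ and $E\ge|\xi|-|x|$. If $x_i<\xi_i$, then $x$ and $x\wedge\xi$ have the same $i$th entry, and \eqref{A2}--\eqref{A3} give $R_i(x,y)\le R_i(x\wedge\xi,0)$. Using also \eqref{A1},
$$\dot E=\dot\theta\sum_{i:\,x_i<\xi_i}R_i(x,y)\le\dot\theta\,R(x\wedge\xi,0)\le\dot\theta\,R(\xi,0).$$
Integration from $t_0$ to $t$ gives the claim.
\end{proof}

\section{Proof of optimality}\label{sec:opt}
\subsection{The candidate control}\label{sec:candidate}
If $u=0$ is feasible, it is the unique optimal control. It agrees with \eqref{eq:mu}, because an uncontrolled solution with $y=\bar y$ and $R>1$ would cross the threshold.

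Suppose now that $u=0$ is not feasible. Let $T_0\ge0$ be the first time at which the uncontrolled solution has $y=\bar y$. By Lemma~\ref{lem:basic}(i), $R>1$ at that time. Set $u^*=0$ before $T_0$. From $T_0$ on, set $u^*=1-1/R(x,\bar y)$, so that
\begin{equation}\label{eq:box}
y=\bar y,\qquad\dot x_i=-\gamma\bar y\,\frac{R_i(x,\bar y)}{R(x,\bar y)} .
\end{equation}
Here $|x|$ decreases at the constant rate $\gamma\bar y$. Since $R(0,\bar y)=0$, there is a finite first time $T_1$ at which $R=1$. Set $u^*=0$ from $T_1$ on. By Lemma~\ref{lem:basic}(i), $y$ then decreases strictly.

Thus $u^*$ is feasible, has finite cost, obeys \eqref{eq:mu}, and satisfies $\sup u^*\le1-1/\max_{\mc S}R<1$. We denote its solution by $(x^*,y^*)$ and its exposure by $\theta^*$.

\subsection{Proof of Theorem \ref{th:opt}}
We may assume that $u=0$ is not feasible. Put $\theta_1=\theta^*(T_1)$. Since $u^*$ acts only at the threshold and only before $T_1$, \eqref{eq:balance} gives
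\begin{equation}\label{eq:Cstar}
\gamma\bar yJ(u^*)=C(u^*)=M-|x^*(T_1)|-\bar y-\theta_1 .
\end{equation}
Let $u$ be feasible with finite cost. Proposition~\ref{prop:comp} applies with $\hat u=u^*$. We claim that $C(u)\ge C(u^*)$.

Suppose first that $\Theta(u)>\theta_1$, and choose $t$ with $\theta(t)=\theta_1$. Then $x(t)\le x^*(T_1)$ and $y(t)\le\bar y$. By \eqref{eq:balance} and \eqref{eq:Cstar},
$$C(u)\ge M-|x(t)|-y(t)-\theta_1\ge C(u^*).$$

Suppose instead that $\Theta(u)\le\theta_1$, and choose $t_0\le T_1$ with $\theta^*(t_0)=\Theta(u)$. Letting $t\to+\infty$ in Proposition~\ref{prop:comp} gives $x_\infty^u\le x^*(t_0)$. Apply Lemma~\ref{lem:floor} to $(x^*,y^*)$ with $\xi=x_\infty^u$. Since $R(\xi,0)\le1$ by Lemma~\ref{lem:basic}(ii), we obtain $|x_\infty^u|-|x^*(T_1)|\le\theta_1-\Theta(u)$. Therefore
$$C(u)=M-|x_\infty^u|-\Theta(u)\ge M-|x^*(T_1)|-\theta_1>C(u^*).$$

The claim and feasibility yield
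\begin{equation}\label{eq:chain}
\gamma\bar yJ(u)\ge C(u)\ge C(u^*)=\gamma\bar yJ(u^*),
\end{equation}
so $u^*$ is optimal.

If $u$ is also optimal, the first inequality in \eqref{eq:chain} is an equality. Hence $u=0$ almost everywhere on $\{y<\bar y\}$, and the two solutions agree up to $T_0$. After $T_0$, as long as $R(x,\bar y)>1$, condition \eqref{A2} gives $\dot y=\gamma(R(x,y)-1)y>0$ almost everywhere on $\{y<\bar y\}$. So $y$ cannot fall below $\bar y$. This forces $u=1-1/R$ almost everywhere, and $x$ solves \eqref{eq:box}. Thus $u=u^*$ almost everywhere on $[0,T_1]$. As the costs are equal, $u$ vanishes almost everywhere afterwards. \qed

\section{Proofs of the results on the final size}\label{sec:size}
\subsection{Proof of Theorem \ref{th:upper}}
(i) We may assume $x_0>0$. The uncontrolled orbit is a graph $y=Y(x)$ over $(x_\infty^0,x_0]$, with $Y'=1/R(x,Y)-1$ and $Y\to0$ at $x_\infty^0$. Along a controlled solution, as long as $x>x_\infty^0$,
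$$\frac{\mathrm d}{\mathrm dt}\big(y-Y(x)\big)=\dot\theta\left(\frac{R(x,y)}{R(x,Y(x))}-1\right)-\gamma uy .$$
By \eqref{A2} this is non-positive when $y>Y(x)$, so $y\le Y(x)$. Since $y$ is positive, $x$ cannot reach $x_\infty^0$ in finite time. Hence $x_\infty^u\ge x_\infty^0$.

\medskip
(ii) By (i) we may assume that both entries of $x_0$ are positive. Extend $f_i=\beta_i/\gamma$ to a positive $\mc C^1$ function on $\R$. For $w\in\mc S$ with positive entries, let $W(w)$ be the uncontrolled final size from $w$. It is the exposure at which the orbit of $w'=G(w)-\ev$ first meets $\{y=0\}$.

On this orbit $R<1$ somewhere, and $R'<0$ wherever $R=1$, including at the endpoint. So $y'=R-1<0$ at the endpoint. By the implicit function theorem, $W$ extends to a $\mc C^1$ function near the orbit, which vanishes on $\{y=0\}$ and satisfies
\begin{equation}\label{eq:transport}
\nabla W\cdot(G-\ev)=-1 .
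\end{equation}
If $\varphi_\theta$ is the flow, differentiating $W(w)=\theta+W(\varphi_\theta(w))$ in $w$ shows that $(\lambda_1,\lambda_2,\lambda)=\nabla W$ solves the adjoint equations along the orbit:
$$\lambda_i'=-f_i\,(\lambda-\lambda_i),\qquad\lambda'=\sum_{i=1}^2\eta_iR_i\,(\lambda-\lambda_i),\qquad\eta_i=-\frac{1}{f_i}\frac{\mathrm df_i}{\mathrm dy}.$$
Put $A=\lambda-1$ and $D=\lambda_1-\lambda_2$. By \eqref{eq:transport}, $A=\sum_iR_i(\lambda-\lambda_i)$. Hence $\lambda-\lambda_1=(A-R_2D)/R$ and $\lambda-\lambda_2=(A+R_1D)/R$, and
\begin{align*}
-RA'&=-(\eta_1R_1+\eta_2R_2)A+R_1R_2(\eta_1-\eta_2)D,\\
-RD'&=(f_1-f_2)A-(f_1R_2+f_2R_1)D .
\end{align*}
The hypotheses say that $f_1\ge f_2$ and $\eta_1\ge\eta_2$. Run backwards, this linear system has non-negative off-diagonal coefficients, so it preserves $\R_+^2$. At the endpoint $\nabla W=(0,0,1/(1-R))$, so that $D=0$ and $A>0$. Consequently $\partial W/\partial y\ge1$ at every state with positive entries.

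Along a controlled solution, \eqref{eq:w} and \eqref{eq:transport} now give
$$\dot W=-\dot\theta-\gamma uy\,\partial W/\partial y\le-\gamma y .$$
Since $W\ge0$, integration yields $Z(u)\le W(x_0,y_0)=Z(0)$.

\medskip
(iii) Apply Lemma~\ref{lem:floor} to the controlled solution with $t_0=0$ and $\xi=x_\infty^0$, and let $t\to+\infty$. By Lemma~\ref{lem:basic}(ii) and Proposition~\ref{prop:comp},
$$Z(u)-Z(0)=|x_\infty^0|-|x_\infty^u|\le R(x_\infty^0,0)\,\Theta(u)\le Z(0).$$

\medskip
(iv) Put $b_i=\beta_i(0)/\gamma$ and $s_i=b_iZ(0)>0$. We have $\dot x_i\ge-b_ix_i\dot\theta$ and $\Theta(u)\le Z(0)$. Hence
\begin{equation}\label{eq:surv}
x_{0,i}\,e^{-s_i}\le x_{\infty,i}^u\le x_{0,i}\qquad\text{for every }u\in\mc U .
\end{equation}
Taking $u=0$, we can choose $p_i,q_i\ge0$ with
$$x_{0,i}=p_i+q_i,\qquad x_{\infty,i}^0=p_ie^{-s_i}+q_i .$$
In words, the uncontrolled outcome is as if a part $p_i$ of group $i$ had ignored the epidemic and a part $q_i$ had been fully protected. Set
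$$\pi_i=\frac{p_i(1-e^{-s_i})}{Z(0)},\qquad\sigma=\sum_i\pi_i=1-\frac{y_0}{Z(0)}\le1,\qquad r=\sum_ib_iq_i .$$
By \eqref{eq:surv} and $1-e^{-s_i}\le s_i$,
\begin{equation}\label{eq:objective}
Z(u)-y_0\le\sum_i(p_i+q_i)(1-e^{-s_i})\le(\sigma+r)Z(0).
\end{equation}
Moreover $b_ip_i=\pi_i(s_i+B(s_i))$ and $b_ip_ie^{-s_i}=\pi_iB(s_i)$. With $a=\Rz-1$, the definition of $\Rz$ and the inequality $R(x_\infty^0,0)\le1$ therefore read
\begin{equation}\label{eq:constraints}
r+\sum_i\pi_i\big(s_i+B(s_i)\big)=1+a,\qquad r+\sum_i\pi_iB(s_i)\le1 .
\end{equation}

The function $B$ is strictly convex on $\R_+$, since $B(2s)=s\coth s-s$ and $(s\coth s)''=2(s\coth s-1)/\sinh^2s>0$ for $s>0$. Also $B'(0)=-1/2$ and $B(+\infty)=0$. So $\kappa=-B'(a)$ lies in $(0,1/2)$, and
$$\ell:=B(a)+\kappa a=\min_{s\ge0}\big(B(s)+\kappa s\big)\le B(0)=1 .$$
Adding the two relations in \eqref{eq:constraints} with weights $\kappa$ and $1-\kappa$ gives $r+\sigma\ell\le1+\kappa a$. Thus
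$$\sigma+r\le1+\kappa a+\sigma(1-\ell)\le2+\kappa a-\ell=2-B(a)=K(\Rz).$$
Together with \eqref{eq:objective}, this completes the proof. \qed

\subsection{An extremal family}
The proof of (iv) suggests a population made of one indifferent group and one group that can protect itself completely. Fix $p\in(0,1)$, $r_1>1$ and $r_2>0$. For small $\delta>0$, put $q=1-p-\delta$ and
\begin{equation}\label{eq:family}
x_0=(p,q),\qquad y_0=\bar y=\delta,\qquad\beta_1=\frac{\gamma r_1}{p},\qquad\beta_2(y)=\frac{\gamma r_2}{q}\,\psi_\delta(y).
\end{equation}
Here $\psi_\delta$ is non-increasing and of class $\mc C^1$, equal to $1$ on $[0,\delta]$ and to $\delta$ on $[2\delta,1]$. Then $\Rz=r_1+r_2$. Let $\zeta$ be the positive zero of the strictly concave function
$$g(\theta)=p\big(1-e^{-r_1\theta/p}\big)-\theta .$$
Let $\theta_h>0$ be the solution of
\begin{equation}\label{eq:herd}
r_1e^{-r_1\theta_h/p}+r_2e^{-r_2\theta_h/(1-p)}=1,
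\end{equation}
and put
$$H=p\big(1-e^{-r_1\theta_h/p}\big)+(1-p)\big(1-e^{-r_2\theta_h/(1-p)}\big).$$
This is the fraction infected when herd immunity is reached in the absence of any response.

\begin{lemma}\label{lem:two}
Suppose that $r_2+r_1e^{-r_1\zeta/p}<1$. Then the models \eqref{eq:family} satisfy
$$\lim_{\delta\to0}Z(0)=\zeta,\qquad\liminf_{\delta\to0}\ \inf\{Z(u):u\text{ feasible},\ J(u)<+\infty\}\ge H .$$
\end{lemma}
\begin{proof}
In the exposure clock the uncontrolled solution satisfies
$$y(\theta)=\delta+g(\theta)+q-x_2(\theta)>g(\theta).$$
As $g\ge0$ on $[0,\zeta]$, we have $Z(0)>\zeta$. As $g>0$ on $(0,\zeta)$, dominated convergence gives
$$q-x_2(\zeta)\le r_2\int_0^\zeta\psi_\delta(g(\theta))\de\theta\longrightarrow0 .$$
So $y(\zeta)\to0$. For $\theta\ge\zeta$ we have $y'=R-1\le r_2+r_1e^{-r_1\zeta/p}-1$, a negative constant independent of $\delta$. Hence $Z(0)\to\zeta$.

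Under a feasible control $\psi_\delta(y)\equiv1$, so that $x_\infty^u=(pe^{-r_1\Theta(u)/p},\,qe^{-r_2\Theta(u)/q})$. If the cost is finite, Lemma~\ref{lem:basic}(ii) shows that $\Theta(u)$ is at least the solution of \eqref{eq:herd} with $q$ in place of $1-p$. That solution tends to $\theta_h$, and the second claim follows from \eqref{eq:Z}.
\end{proof}

Example~\ref{ex:num} is the case $p=0.2$, $r_1=2.32$, $r_2=0.68$. There $\zeta\approx0.173$, $r_2+r_1e^{-r_1\zeta/p}\approx0.991$, $\theta_h\approx0.151$ and $H\approx0.262$.

\subsection{Proof of Theorem \ref{th:lower}}
(i) Let $a=\Rz-1$. For $m>a$ set
$$r_1=m+B(m)=\frac{m}{1-e^{-m}}>1,\qquad r_2=\Rz-r_1 .$$
As $m\downarrow a$, we have $r_1\to e^aB(a)$ and $r_2\to1-B(a)$. We take $m$ so close to $a$ that $0<r_2<1$. Then $\zeta=p(1-e^{-m})$, and
$$r_2+r_1e^{-r_1\zeta/p}=r_2+r_1e^{-m}=\Rz-m<1 .$$
So Lemma~\ref{lem:two} applies for every $p$.

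Put $\tau=\log\big(r_1/(1-r_2)\big)$. Equation \eqref{eq:herd} gives $r_1\theta_h/p\le\tau$. Hence $\theta_h\to0$ as $p\to0$, and then $r_1\theta_h/p\to\tau$ by \eqref{eq:herd} again. It follows that
$$\lim_{p\to0}\frac H\zeta=\frac{1-e^{-\tau}+r_2\tau/r_1}{1-e^{-m}}=\frac{1-e^{-\tau}}{1-e^{-m}}+r_2\frac\tau m .$$
As $m\downarrow a$ we have $\tau\to a$, and this expression tends to $2-B(a)=K(\Rz)$. We choose first $m$, then $p$, and finally $\delta$. Since $Z(0)>\zeta$, a small $\delta$ also gives $y_0\le\varepsilon Z(0)$.

\medskip
(ii) Let $\gamma b_1,\dots,\gamma b_n$ be the baseline rates, with $b_n$ the smallest of the $b_i$.

\emph{Case 1: the $b_i$ are not all equal.} Without response or control, the prevalence at exposure $\theta$ would be
$$F(\theta)=y_0+\sum_ix_{0,i}\big(1-e^{-b_i\theta}\big)-\theta .$$
This function is strictly concave, with $F'(0)=\Rz-1>0$. It has a maximum $y_p\in(y_0,1)$ at some $\theta_p>0$ and a simple zero $\theta_f>\theta_p$. Since $\sum_ib_ix_{0,i}e^{-b_i\theta_p}=1$ and some $b_i$ exceeds $b_n$,
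\begin{equation}\label{eq:gap}
R_f:=1+F'(\theta_f)=\sum_ib_ix_{0,i}e^{-b_i\theta_f}<e^{-b_n(\theta_f-\theta_p)}=:\nu<1 .
\end{equation}
For small $\delta>0$, let $\bar y=y_p-\delta$, $\beta_i=\gamma b_i$ for $i<n$, and $\beta_n=\gamma b_n\psi(y)$. Here $\psi$ is non-increasing and of class $\mc C^1$, equal to $1$ on $[0,\bar y]$ and to $1/2$ on $[\bar y+\delta^2,1]$.

Under a feasible control all rates stay at their baselines, so $y=F(\theta)-\gamma\int_0^tuy\de s$. In particular $u=0$ is not feasible. The control $u^*$ stops at exposure $\theta_p$, where $R=1$. Hence $C(u^*)=\delta$ and $F(\Theta(u^*))=\delta$, with $\Theta(u^*)>\theta_p$. By \eqref{eq:balance},
\begin{equation}\label{eq:Zstar}
Z(u^*)=\theta_f-\frac{\delta}{1-R_f}+\delta+o(\delta)=\theta_f-\frac{R_f}{1-R_f}\,\delta+o(\delta).
\end{equation}

Without control, $y=F-d$ in the exposure clock, where $d(\theta)=x_n(\theta)-x_{0,n}e^{-b_n\theta}$ satisfies
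\begin{equation}\label{eq:d}
d'=-b_nd+b_n\big(1-\psi(y)\big)x_n,\qquad d(0)=0 .
\end{equation}
Thus $d\ge0$. The last term in \eqref{eq:d} vanishes outside the interval $\{F>y_p-\delta\}$, which shrinks to $\theta_p$. So $d\to0$ uniformly as $\delta\to0$. Since $F(Z(0))=d(Z(0))$ and $F\ge y_0$ on $[0,\theta_p]$, we get $Z(0)\le\theta_f$ and $Z(0)\to\theta_f$.

At a point where $y=\bar y+\delta^2$, the exposure is $\theta_p+o(1)$ and $\psi=1/2$. There
$$y'=R-1=-\tfrac12b_nx_{0,n}e^{-b_n\theta_p}+o(1)<0 .$$
So, for small $\delta$, the prevalence never exceeds $\bar y+\delta^2$, and $d(\theta_p)\ge\delta-\delta^2$. By \eqref{eq:d}, $e^{b_n\theta}d(\theta)$ is non-decreasing. Hence $F(Z(0))=d(Z(0))\ge\nu(\delta-\delta^2)$, which gives
$$Z(0)\le\theta_f-\frac{\nu}{1-R_f}\,\delta+o(\delta).$$
By \eqref{eq:gap} and \eqref{eq:Zstar}, $Z(u^*)>Z(0)$ for small $\delta$.

\emph{Case 2: all $b_i$ equal $b$.} Now $b(M-\theta_f)=1+F'(\theta_f)<1$. Replace $b_n$ by a slightly smaller number. By continuity, the inequalities $\Rz>1$ and $b(M-\theta_f)<1$ persist. Case 1 gives a model with $Z(u^*)>Z(0)$ in which both final sizes are as close to $\theta_f$ as we wish. As $|x_\infty^u|=M-Z(u)$, we can fix such a model and a number $\alpha>0$ with $b|x_\infty^u|<1-\alpha$ for both $u=0$ and $u=u^*$.

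It remains to restore the baseline of group $n$. Change $\beta_n$ only on $[0,\eta]$, with $0<\eta<y_0$, keeping it non-increasing and of class $\mc C^1$, so that $\beta_n(0)=\gamma b$. The two solutions are unchanged until $y$ falls to $\eta$ in its final descent, and $u^*$ is unchanged. For small $\eta$, from that time on $R\le b|x|\le1-\alpha$, so $\dot y\le-\alpha\gamma y$. The remaining part of the integral in \eqref{eq:Z} is then at most $\eta/\alpha$. Both final sizes converge to their previous values as $\eta\to0$, and the strict inequality persists. \qed

\section{Counterexamples}\label{sec:counter}
We first show that \eqref{A3} cannot be dropped from Theorem~\ref{th:opt}. In the example, every rate has the form $b(|x|)f(y)$ with $b$ non-decreasing and $f$ non-increasing. Each would therefore satisfy the assumption of \cite{source} if the whole population shared it.

\begin{example}
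Let $\gamma=1$, $x_0=(4/9,4/9)$ and $y_0=\bar y=1/9$. For small $\delta>0$, let
$$\beta_1=b(|x|)f(y),\qquad\beta_2=3\,b(|x|).$$
The functions $b$ and $f$ are smooth and monotone. We take $b=1$ on $[0,1/3]$ and $b=1/\delta$ on $[1/3+\delta,1]$, while $f=1/\delta$ on $[0,e^{-\delta}\bar y]$ and $f=6$ on $[\bar y,1]$. Conditions \eqref{A1} and \eqref{A2} hold, so Lemma~\ref{lem:basic}(i) and the construction in Section~\ref{sec:candidate} remain valid. While $y$ is held constant, each unit decrease of $|x|$ costs $(1-1/R)/y$.

When filling the box, $x=\frac49(s^2,s)$ with $s$ decreasing from $1$. As long as $|x|\ge1/3+\delta$ we have $R\ge1/\delta$, so this part costs $9\cdot\frac59+o(1)=5+o(1)$. When $|x|=1/3$, the state is $x=(1/9,2/9)$ and $R=4/3$. The rest of the intervention has a cost $c_0>0$ independent of $\delta$. The total is at least $5+c_0+o(1)$.

Alternatively, apply $u=1$ for a time $\delta$, hold $y=e^{-\delta}\bar y$ until $R=1$, and then stop. This control is feasible. During the holding phase, $x=\frac49(s^{1/(3\delta)},s)$. If the phase ends with $|x|\le1/3$, then $s\le3/4$ and
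$$1=R\le\delta^{-1}(3/4)^{1/(3\delta)}+3|x| .$$
So it always ends with $|x|\ge1/3-o(1)$, and the total cost is at most $5+o(1)$. For small $\delta$, filling the box is not optimal.
\end{example}

The second example shows that the factor $2$ depends on the infected agents being equally infectious.

\begin{example}
Split $y=y_1+y_2$ according to group, and suppose that only group $1$ transmits:
$$\dot x_i=-(1-u)\beta_i(y)x_iy_1,\qquad\dot y_i=-\dot x_i-\gamma y_i .$$
Fix $\Rz>1$. Let $\beta_1=\gamma\Rz/p$, $\beta_2=\beta_1\psi_\delta(y)$, $x_0=(p,1-p-\delta)$, $y_1(0)=\bar y=\delta$ and $y_2(0)=0$. Then $(x_1,y_1)$ is a classical SIR epidemic. Define the exposure using $y_1$, and take $g$ and $\zeta$ as in Lemma~\ref{lem:two} with $r_1=\Rz$.

Without control, $y\ge y_1=\delta+g(\theta)$ and the total exposure tends to $\zeta$ as $\delta\to0$. As in Lemma~\ref{lem:two}, the infections in group $2$ tend to zero, so $Z(0)\to\zeta<p$. Under a feasible control, $\psi_\delta(y)\equiv1$, and the two groups lose the same proportion of their susceptibles. If the cost is finite, this proportion is at least $1-1/\Rz$, by Lemma~\ref{lem:basic}(ii) applied to $(x_1,y_1)$. Hence $Z(u)\ge1-1/\Rz$, and $Z(u)/Z(0)$ is unbounded as $\delta$ and then $p$ tend to zero.
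\end{example}

\section{Conclusion}\label{sec:conclusion}
In a homogeneous population with monotone feedback, filling the box minimizes the cost of respecting a threshold and never increases the final size. With several susceptible groups and one infected compartment, the first property survives under Assumption~\ref{ass} and the second does not. The worst increase is a factor $2$. For prevalence-driven rates and a vanishing seed it is $K(\Rz)$. In the extremal models the increase comes from the threshold itself, since no feasible control of finite cost avoids it.

We have not determined the worst ratio when the baseline rates lie within a given factor of each other. We also leave open the optimal control when responses and infectivity both vary across groups.

\appendix
\section{Proof of Proposition \ref{prop:wp}}\label{app}
Extend each $\beta_i$ to a bounded positive Lipschitz function on $\R^{n+1}$ by composing it with the projection onto $\mc S$. Carath\'eodory's theorem gives a unique local solution. Each equation in \eqref{eq:sys} has the form $\dot w_k=a_k(t)w_k$ with $a_k$ locally bounded. So $x\ge0$ and $y>0$, and each $x_i$ is non-increasing. The sum $|x|+y$ has derivative $-\gamma y$. The solution therefore stays in the compact set $\mc S$, and it is global and Lipschitz. By monotonicity $x$ and $|x|+y$ converge, and hence so does $y$. Its limit is zero because $\gamma\int_0^{+\infty}y\de t\le1$. \qed

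\end{document}
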